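# Offline Q-Learning with Overparameterized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that interpolates noisy data can still be a consistent regressor, and in offline contextual bandits this is enough for value-based learning to succeed. We ask whether it is enough in reinforcement learning, and show that it is not. On logged trajectories, fitted Q-iteration with a benignly overfitting kernel model converges to a *hindsight value*, which we identify exactly. This limit depends on the model through one number $\rho$, the fraction of a memorized residual that passes to the actions not taken. At horizon $H$, the worst-case regret with unlimited data is of order $\min\{1,(1-\rho)(H-1)\}$. A standard wide Q-network has $\rho=0$ and can learn the worst policy. A simple change of architecture gives $\rho=1$, which still interpolates and learns a near-optimal policy from polynomially many samples. We also prove a lower bound for finite networks of any depth trained by the usual gradient methods.

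## 1 Introduction

Offline reinforcement learning (RL) turns logged trajectories into a policy, most often by regressing a Q function onto its own bootstrapped targets. The classical guarantees use either a model class too small to memorize the data or fresh data for each regression (Munos and Szepesvári, 2008; Chen and Jiang, 2019). In practice, a large network is trained again and again on one dataset.

Brandfonbrener, Whitney, Ranganath and Bruna (2021) studied interpolating models at horizon one. They found that policy-based learning overfits the logged actions, whereas value-based learning works whenever overparameterized regression does. They left longer horizons open and predicted that sensitivity to the logged actions would matter there too.

We show that it does, and that it now breaks value-based learning. Benign overfitting confines the noise to spikes at the training inputs, where a test point never lands. But on a trajectory, the next state of one transition *is* the input of another. Each Bellman target is therefore read off a spike. The maximum over actions keeps a lucky outcome and replaces an unlucky one by the prediction for an untried action.

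The effect is large. Suppose a lottery pays 1 with probability $p$ at step $H$, and the actions taken while waiting do nothing. A wide Q-network values the ticket at
$$1-(1-p)^H,$$
as though it held $H$ independent tickets. For $H=100$ it prefers a 5% lottery to a sure payoff of 0.99, although it is a consistent regressor on this problem.

Our contributions are:

- We identify the limit of interpolating Q-iteration, with a finite-sample bound that is uniform in the number of iterations (Theorem 1).
- We determine its worst-case limiting regret up to a constant, and obtain an interpolating architecture with vanishing regret (Theorems 2 and 3).
- We show that the failure extends to finite networks that learn features, and that no change of backup rule repairs separately fitted action values (Theorem 4).

## 2 Setup

### 2.1 Offline RL problem

An episode has $H$ steps and $K\ge2$ actions, and the state records the step. Given $x_h=(s_h,a_h)$, the environment draws $r_h\in[0,1]$ and $s_{h+1}$ independently of the past. We normalize the optimal Q function by $Q^*\le1$, so the regret $V(\pi^*)-V(\pi)$ is at most 1. Write $R(x)=\mathbb E[r_h\mid x_h=x]$ and $Pv(x)=\mathbb E[v(s_{h+1})\mid x_h=x]$, with $Pv=0$ at the last step.

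The data are $N$ independent episodes from a behavior policy $\beta$. Expectations over episodes are under $\beta$ unless marked otherwise. We write $\|g\|^2=\sum_h\mathbb E\,g(x_h)^2$, and likewise for functions of the state.

**Assumption 1 (Coverage).** We have $\beta(a|s)\ge\tau>0$. For every $x_h$, the law of $s_{h+1}$ given $x_h$ has density at most $\Gamma$ with respect to the law of $s_{h+1}$ under $\beta$.

This is the strong coverage condition of Xie and Jiang (2021), so the failures below are not caused by missing data.

### 2.2 Model classes

Until Section 4.2, the model is linear in its parameters, with kernel $\mathcal K$ on state-action pairs. Benign overfitting arises when a few directions carry the signal and many weak directions act as a multiple of the identity on the sample (Bartlett et al., 2020; Bartlett, Montanari and Rakhlin, 2021). With several actions we must also say how the weak directions couple the actions. Let
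$$C_\rho(a,b)=1\ \text{ if }a=b,\qquad C_\rho(a,b)=\rho\ \text{ otherwise}.$$
We call $\rho\in[0,1]$ the *sharing coefficient*.

**Assumption 2 (Benign model).** There are features $\phi(s,a)\in\mathbb R^m$ and numbers $\lambda>0$, $\kappa\ge1$ and $\eta,\delta\in(0,\frac12)$ such that:

1. *(Flat tail.)* Pair the states of $2N$ independent episodes with all actions. With probability at least $1-\delta$, the Gram matrix of $\mathcal K(x,x')-\phi(x)\cdot\phi(x')$ on these pairs is within $\lambda\eta$ of $\lambda I\otimes C_\rho$ in operator norm.
2. *(Sub-Gaussian features.)* Every $g=w\cdot\phi$ satisfies $\|g(s_h,b)\|_{\psi_2}\le\kappa\|g\|$ for all $h,b$.
3. *(Approximate completeness.)* For every $v$ with $\|v\|<\infty$, some $w$ satisfies
$$\|R+Pv-w\cdot\phi\|^2+\tfrac\lambda N|w|^2\le\eta^2(1+\|v\|)^2.$$

We collect the errors in
$$\varepsilon=\eta+\delta+\sqrt{(m+\log(1/\delta))/N}.$$

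**Wide ReLU networks.** Let the observation be $s\in\{\pm1\}^d$, and give one network the input $(s/\sqrt d,e_h)/\sqrt2$, where $e_h$ encodes the step. At infinite width and from zero initial output, gradient descent fits a $K$-output network by kernel regression. The kernel is $\Theta(\text{inner product of inputs})\,\mathbf 1[a=b]$ (Jacot et al., 2018). At any fixed depth, $\Theta$ is a non-affine power series with nonnegative summable coefficients, and we use nothing else about it. With $t=s\cdot s'/d$, define
$$\mathcal K_\rho=\Theta\Big(\frac{t+\mathbf 1[h=h']}2\Big)C_\rho(a,b)+\rho\,(1+t)\,\mathbf 1[h=h',\,a=b].$$

The kernel $\mathcal K_0$ is the standard Q-network. The kernel $\mathcal K_1$ is a wide network with a *single* output, plus an affine function of $s$ for each step and action. Intermediate values give a form of dueling network (Wang et al., 2016).

**Lemma 1 (Wide networks are benign).** Fix $H,K,\tau,\Gamma,\Theta,\rho$. Suppose Assumption 1 holds, each $s_h$ is uniform under $\beta$, and the mean rewards and transition probabilities are affine in $s$ for each step and action. If $d\ll N\ll d^2/\log^3d$, then $\mathcal K_\rho$ satisfies Assumption 2 with $\kappa$ bounded and $\varepsilon\to0$.

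The proof is in Appendix C.

### 2.3 Algorithm

Fitted Q-iteration starts from $Q^0=0$. It lets $Q^k$ be the minimum-norm least-squares fit to the targets
$$r_h+\max_bQ^{k-1}(s_{h+1},b)$$
at all logged pairs $x_h$, with the maximum omitted at the last step. Every iteration uses the same data. We write $\pi^k$ for a policy greedy with respect to $Q^k$.

## 3 Hindsight values

A benign model is a simple function $f$ plus spikes. If the residual at a logged pair $(s,a)$ is $D$, then its prediction at $(s,b)$ is close to $f(s,b)+C_\rho(a,b)D$. This prediction enters the target of the previous step. So for any $f$ we define, backwards along an episode, $Z^f_{H+1}=0$ and
$$D_h^f=r_h+Z_{h+1}^f-f(x_h),\qquad Z_h^f=\max_b\big\{f(s_h,b)+C_\rho(a_h,b)D_h^f\big\}.\tag{1}$$

**Definition 1 (Hindsight value).** The hindsight value $q=q_\rho$ is the function satisfying $\mathbb E[D^q_h\mid x_h]=0$ for every $h$ and $x_h$.

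Since $Z^f_{h+1}$ involves $f$ only at later steps, backward induction shows that $q$ exists, is unique and is bounded. For $\rho=0$ we have
$$Z_h^q=\max\Big\{r_h+Z^q_{h+1},\ \max_{b\ne a_h}q(s_h,b)\Big\}.$$
This is the payoff of an agent who sees how the logged episode ends and may then go back and deviate from it.

**Theorem 1 (Limit of interpolating Q-iteration).** Under Assumptions 1 and 2, for every $k\ge H$,
$$\mathbb E\sum_{h=1}^H\min\Big\{1,\ \max_b\big|Q^k(s_h,b)-q_\rho(s_h,b)\big|\Big\}\le L\varepsilon .$$
The expectation is over the data and a fresh episode. The constant $L$ depends only on $H,K,\kappa,\Gamma,1/\tau$, and is polynomial in them when $\rho\in\{0,1\}$. The same bound holds for any estimator that is a fixed point of the iteration with probability at least $1-\delta$.

The proof is in Appendix B. Semi-gradient updates started from zero stay in the span of the logged features. The last clause therefore covers Q-learning with any replay or target-network schedule, whenever it converges to zero temporal-difference error.

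The next lemma compares the limit with $Q^*$.

**Lemma 2 (Memorization is a reward bonus).** Let $B(s)=\mathbb E[Z_h^q\mid s_h=s]-\max_bq(s,b)$. Then
$$q=R+P\big(\max_bq+B\big),\qquad 0\le B(s)\le(1-\rho)\,\mathbb E\big[(D_h^q)^+\mid s_h=s\big].$$
In particular $q_\rho\ge Q^*$, with equality if $\rho=1$ or $H=1$.

The bonus is generated by noise, and more data does not shrink it.

**Relation to action-stability.** Brandfonbrener et al. call an objective action-stable if one prediction minimizes it whichever action was logged. The squared loss has this property for every $\rho$. Over several steps, it also matters *which* minimizer the model selects. For $\rho<1$, the logged action and its luck can change the greedy action at a logged state. For $\rho=1$, the residual shifts all actions together and passes through the maximum with mean zero.

**The lottery problem.** Take two actions, labeled $\pm1$, uniform behavior and $H\ge2$. The first observation is uniform on $\{\pm1\}^d$. From step 2 on, the first coordinate equals $a_1$ and the others are redrawn uniformly. The only reward comes at step $H$. It is Bernoulli$(p)$ if the first coordinate is $+1$, and a constant $v$ otherwise. Lemma 1 applies, with $\tau=\frac12$ and $\Gamma=2$.

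**Lemma 3 (Size of the bias).**

(a) In the lottery problem, $q_\rho(s_1,-1)=v$ and
$$q_\rho(s_1,+1)=1-(1-p)\big(1-(1-\rho)p\big)^{H-1}.$$

(b) For $H\ge3$ there is a problem with three actions, uniform behavior and total reward at most 1 in which $\max q_\rho\ge\big(1+\rho(1-\rho)/18\big)^{H-3}$.

Both lemmas are proved in Appendix A. By part (b), partial sharing can make the limiting values exponentially large in the horizon.

## 4 Regret bounds

### 4.1 Benign models

Throughout, let $A=(1-\rho)(H-1)$.

**Theorem 2 (Upper bound).** Under Assumptions 1 and 2, for every $k\ge H$,
$$\mathbb E\big[V(\pi^*)-V(\pi^k)\big]\le\min\{1,2A\}+2\Gamma L\varepsilon .$$
In particular, for $\rho=1$ the regret is at most $\mathrm{poly}(H,K,\kappa,\Gamma,1/\tau)\,\varepsilon$.

So a model can fit every noisy target exactly, reuse its data indefinitely, and still learn a near-optimal policy. The network $\mathcal K_1$ is an example.

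**Theorem 3 (Matching lower bound).** Let $A>0$, and use $\mathcal K_\rho$ with $d\ll N\ll d^2/\log^3d$ and any $k\ge H$. There is a lottery problem on which the expected regret converges to a limit of at least $\frac16\min\{1,A\}$. If $A>1$, there is one on which the limit is at least
$$1-\frac{1+\log A}{A}.$$

The proofs are in Appendix D. Together the theorems show that the worst-case regret vanishes exactly when $H=1$ or $\rho=1$. For each fixed $\rho<1$, it approaches the largest possible value as the horizon grows.

### 4.2 Arbitrary networks

We now drop Assumption 2 and the normalization of the rewards.

Consider a two-step problem with a fixed initial state and uniform behavior. Action 1 pays nothing and leads to a state drawn from any non-atomic distribution. Every other action pays $v$ and ends the episode. A learner fits $\hat Q$ to the second-step data $(s_i,a_i,r_i)$. At the initial state, minimizing the squared loss means averaging the targets. So action 1 receives the value
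$$T=\operatorname{avg}_i\ \max_b\hat Q(s_i,b).$$

Call a learner *sign-symmetric* if, for each $\sigma\in\{\pm1\}^K$, training on the labels $\sigma_{a_i}r_i$ gives a function with the same law as $(s,b)\mapsto\sigma_b\hat Q(s,b)$.

This includes any network with a linear output layer whose rows are initialized symmetrically and independently of all other weights, trained on the squared loss by SGD, momentum or Adam, with or without weight decay. Indeed, negating one output row, its bias and its labels preserves the loss, and these optimizers commute with sign changes of coordinates. The hidden layers are arbitrary.

**Theorem 4 (Lower bounds without a kernel).**

(a) Let the second-step rewards be independent uniform signs, and let $v=\frac18$. Take any sign-symmetric learner whose mean absolute training error is at most $\frac1{50}$ with probability tending to one. As $N\to\infty$, the greedy policy takes the worst initial action, with regret $\frac18$, with probability at least $1-3\cdot2^{-K}-o(1)$.

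(b) Let $K=2$, and let each $\hat Q(\cdot,b)$ be any interpolator computed from the second-step data of action $b$ alone. Replace the maximum in $T$ by any measurable rule $G(\hat Q(s_i,\cdot),a_i)\in[0,1]$. For every $N$, there are Bernoulli second-step rewards and a $v\in[0,1]$ for which the expected regret is at least $(1-2^{1-N})/512$.

The proof is in Appendix E. Part (a) assumes nothing about how the network generalizes. Part (b) shows that softening the maximum or subtracting a penalty cannot substitute for sharing the residual.

## 5 Related work

### 5.1 Relation to maximization bias

Thrun and Schwartz (1993) and van Hasselt (2010) showed that maximizing over noisy estimates overestimates values. The nonnegativity in Lemma 2 is the same use of convexity. Their noise is estimation error, which a consistent regressor removes. Ours is memorized outcome noise, which remains.

The recursions (1) at the two endpoints have been used deliberately. For $\rho=0$, the recursion resembles the maximum over rollout lengths in episodic memory methods, whose optimism was noted by Hu et al. (2021). For $\rho=1$, it is the advantage-corrected return of Murphy (2003) and Robins (2004), and of $Q^*(\lambda)$ at $\lambda=1$ (Harutyunyan et al., 2016). Theorem 1 shows that one-step Q-iteration computes these returns implicitly once it interpolates.

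### 5.2 Relation to overparameterized value estimation

Xiao et al. (2022) identify the solutions selected by overparameterized linear temporal-difference methods. Thomas (2022) and Che et al. (2024) study their stability, and Brellmann et al. (2024) study double descent. These works chiefly concern policy evaluation, where the target is linear in the predictions and the bonus of Lemma 2 does not arise. We know of no earlier identification of the statistical limit, or the limiting regret, of interpolating Q-iteration on trajectories.

### 5.3 Relation to benign overfitting

The decomposition into a simple part and spikes comes from the regression literature (Bartlett, Montanari and Rakhlin, 2021). Lemma 1 adapts known linearizations of kernel matrices (El Karoui, 2010; Ghorbani et al., 2021) to episodes. In low or fixed dimension, interpolation can already harm supervised learning (Kornowski et al., 2023; Karhadkar et al., 2026). Theorem 3 concerns a regime in which regression is consistent.

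## 6 Discussion

Consistent regression suffices for value-based learning in bandits because the fitted model is only evaluated at new contexts. In RL it is also evaluated at the logged states, so the shape of its spikes matters. For the benign models studied here, the regret vanishes in the worst case exactly when the spikes leave the differences between actions intact.

The results have limits. Theorems 1 to 3 concern kernel models at finite horizon. Theorem 4 covers feature learning, but only at horizon two with a separate model for the last step. We have run no experiments. Whether a finite network can be trained to keep its memorization out of the action gaps remains open.

---

# Appendix

## A Hindsight values

We drop the superscript on $D$ and $Z$ when it is $q$. Note that $\max\{D,\rho D\}=\rho D+(1-\rho)D^+$.

**Proof of Lemma 2.** The equation for $q$ is Definition 1 combined with the Markov property. Let $b^*$ maximize $q(s_h,\cdot)$. Then
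$$C_\rho(a_h,b^*)D_h\le Z_h-\max_bq(s_h,b)\le\rho D_h+(1-\rho)D_h^+.$$
Take expectations and use $\mathbb E[D_h\mid x_h]=0$. The comparison with $Q^*$ follows by backward induction. ∎

**Proof of Lemma 3(a).** On the safe branch, $q=v$ and $D=0$.

On the lottery branch, we show by backward induction that $q$ is a constant $q_h\le1$ at step $h$, and that $D_h$ equals $1-q_h$ on a win and a nonpositive constant on a loss. This holds at step $H$ with $q_H=p$. Given it at step $h$, the variable $Z_h=q_h+\max\{D_h,\rho D_h\}$ equals 1 on a win and a constant at most $q_h$ on a loss. So the claim holds at step $h-1$, and
$$q_{h-1}=q_h+(1-\rho)\,p\,(1-q_h).$$
Solving this recursion gives the formula. ∎

**Proof of Lemma 3(b).** The agent starts alive. Actions 1 and 2 keep it alive, action 3 kills it with probability $\frac12$, and death is permanent. The only reward is 1 at step $H$ if it is alive.

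Put $M_h=\mathbb E[Z_h\mid\text{alive}]$, so $M_H=1$. For $h<H$, the three values of $q$ when alive are $M_{h+1}$, $M_{h+1}$ and $M_{h+1}/2$. Lemma 2 gives $M_h\ge M_{h+1}$.

Let $2\le h<H$. With probability $\frac16$, a living agent takes action 3 at step $h$ and dies. In that case
$$Z_h=(1-\rho/2)M_{h+1}\le(1-\rho/2)M_h.$$
Suppose the agent is alive at step $h-1$ and $a_{h-1}\in\{1,2\}$. Then $D_{h-1}=Z_h-M_h$ has mean zero, so $\mathbb ED_{h-1}^+=\mathbb ED_{h-1}^-\ge\rho M_h/12$. Also $Z_{h-1}\ge M_h+\max\{D_{h-1},\rho D_{h-1}\}$. If instead $a_{h-1}=3$, then $Z_{h-1}\ge M_h+\rho D_{h-1}$, which has mean $M_h$.

Averaging over the action gives $M_{h-1}\ge(1+\rho(1-\rho)/18)M_h$. Finally, $q(s_1,1)=M_2$. ∎

We next show that an approximate solution of the hindsight equation is close to $q$. For functions $f,f'$, put $d_j=\max_b|f-f'|(s_j,b)$. By (1),
$$|D_h^f-D_h^{f'}|\le d_h+|Z_{h+1}^f-Z_{h+1}^{f'}|,\qquad|Z_h^f-Z_h^{f'}|\le d_h+|D_h^f-D_h^{f'}|.$$
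Therefore
$$|D_h^f-D_h^{f'}|,\ |Z_h^f-Z_h^{f'}|\le2\sum_{j\ge h}d_j,\qquad\text{and similarly}\qquad|D^0_h|,\ |Z_h^0|\le H.\tag{2}$$

**Lemma 4 (Stability).** Let $\|f\|<\infty$ and $e_f(x_h)=\mathbb E[D_h^f\mid x_h]$. Under Assumption 1,
$$\|f-q\|\le L_0\|e_f\|.$$
One can take $L_0=(3/\sqrt\tau)^H$ for every $\rho$, and $L_0$ polynomial in $H,\Gamma,1/\tau$ for $\rho\in\{0,1\}$. Taking $f=0$ gives $\|q\|\le L_0H^{3/2}$.

**Proof.** Take $f'=q$ in (2). We have
$$f-q=\Delta-e_f,\qquad\Delta(x_h)=\mathbb E[Z_{h+1}^f-Z_{h+1}^q\mid x_h].$$
Assumption 1 gives, for any $g$ and any $j>h$,
$$\mathbb E\max_bg(s_j,b)^2\le\tau^{-1}\,\mathbb E\,g(x_j)^2,\qquad\mathbb E\big[\max_b|g(s_j,b)|\ \big|\ x_h\big]\le\Gamma\tau^{-1/2}\|g\|.\tag{3}$$

*General $\rho$.* Let $w_h$ be the $L^2$ norm of $(f-q)(x_h)$. By (2) and (3), $w_h\le\|e_f\|+2\tau^{-1/2}\sum_{j>h}w_j$. Hence $\sum_hw_h\le(3/\sqrt\tau)^H\|e_f\|$.

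*The case $\rho=0$.* Here $Z_h^f=\max\{r_h+Z^f_{h+1},\max_{b\ne a_h}f(s_h,b)\}$, so $|Z^f_{h+1}-Z^q_{h+1}|\le\max_{j>h}d_j$. Let $\Delta_h$ be the supremum of $|\Delta|$ at step $h$, so $\Delta_H=0$. Since $d_j\le\Delta_j+\max_b|e_f(s_j,b)|$, inequality (3) gives
$$\Delta_h\le\max_{j>h}\Delta_j+H\Gamma\tau^{-1/2}\|e_f\|.$$
Thus $|\Delta|\le H^2\Gamma\tau^{-1/2}\|e_f\|$ everywhere.

*The case $\rho=1$.* Here $q=Q^*$ and $Z^f_h=\max_bf(s_h,b)+D_h^f$. The Bellman residual $\zeta=R+P\max_bf-f$ therefore equals $e_f-\mathbb E[e_f(x_{h+1})\mid x_h]$, so $\|\zeta\|\le2\|e_f\|$. Write $f-Q^*=\Delta'-\zeta$, where $\Delta'=P(\max_bf-\max_bQ^*)$. By (3), the stepwise suprema of $|\Delta'|$ satisfy $\Delta'_h\le\Delta'_{h+1}+\Gamma\tau^{-1/2}\|\zeta\|$. Summing over $h$ completes the proof. ∎

## B Proof of Theorem 1

We use a standard consequence of Bernstein's inequality and chaining (see Dirksen, 2015).

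**Fact.** Let $X(z)$ be a continuous process on the unit ball of a $p$-dimensional normed space, with $X(0)=0$ and $\|X(z)-X(z')\|_{\psi_1}\le a\|z-z'\|$. With probability at least $1-\delta$, the average of $N$ independent copies is uniformly within $O(a(\nu+\nu^2))$ of its mean, where $\nu^2=(p+\log(1/\delta))/N$.

Below, $\lesssim$ hides factors polynomial in $H,K,\kappa,1/\tau$. The left side of the theorem is at most $H$. By enlarging $L$, we may therefore assume that $L_0\varepsilon$ is smaller than the reciprocal of any given such factor.

Index the logged transitions by $t$, with $t+1$ the successor in the same episode. Write $\langle g,u\rangle_N=N^{-1}\sum_tg(x_t)u_t$, with norm $|\cdot|_N$. Of the $2N$ episodes in Assumption 2.1, regard the first $N$ as the data and the rest as test episodes. We work on the event of that assumption.

**Step 1: simple part and spikes.** The Gram matrix of the logged pairs is at least $\lambda(1-\eta)I$. So each $Q^k=\sum_t\alpha_t^k\mathcal K(\cdot,x_t)$ fits its targets exactly. Put
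$$\theta^k=\sum_t\alpha_t^k\phi(x_t),\qquad f^k=\theta^k\cdot\phi,\qquad u^k=\lambda\alpha^k.$$
At the logged states,
$$Q^k(s_t,b)=f^k(s_t,b)+C_\rho(a_t,b)\,u_t^k+\xi^k_{t,b},\tag{4}$$
and at the test states $Q^k=f^k+\xi^k$. Summing over both sets of states and all actions, $N^{-1}\sum(\xi^k)^2\le\eta^2|u^k|_N^2$. Moreover, for every $w$,
$$\langle w\cdot\phi,u^k\rangle_N=\tfrac\lambda N\,w\cdot\theta^k.\tag{5}$$
Fix a last iteration $\bar k$, and set $\Lambda=1+\max_{k\le\bar k}\|f^k\|$ and $U=\max_{k\le\bar k}|u^k|_N$.

**Step 2: ideal residuals.** On any episode, define
$$D^k_h=r_h+\max_b\big\{f^{k-1}(s_{h+1},b)+C_\rho(a_{h+1},b)D^{k-1}_{h+1}\big\}-f^k(x_h),\tag{6}$$
omitting the maximum if $h=H$ or $k=1$. By (4) and exact fitting, $u^k$ satisfies the same recursion up to the terms $\xi$. Hence
$$|u_t^k-D_t^k|\le|u_{t+1}^{k-1}-D_{t+1}^{k-1}|+\max_b|\xi^{k-1}_{t+1,b}|+\max_b|\xi^k_{t,b}|.$$
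Unrolling at most $H$ times gives
$$|u^k-D^k|_N\le2H\eta U.\tag{7}$$

**Step 3: uniform concentration.** The residuals $D^k$ are determined by the episode, by $\min\{k,H\}$, and by at most $H$ functions $f^k,f^{k-1},\dots$ in the span of $\phi$. Treat these functions as free parameters, and multiply the rewards by a further parameter $c$.

Then $D^k$ is positively homogeneous in the parameters. By the argument for (2) and Assumption 2.2, its increments have $\psi_2$ norm $\lesssim$ the distance between the parameters. Here distance is measured by $|\cdot|$ for $c$ and by $\|\cdot\|$ for the functions.

For $g$ in the span of $\phi$, apply the Fact to
$$\sum_hg(x_h)^2,\qquad\sum_h(D_h^k)^2,\qquad\sum_hg(x_h)D_h^k,$$
for each of the $H$ values of $\min\{k,H\}$. The dimension is at most $(H+1)m+1$. Rescaling by homogeneity, with probability at least $1-\delta$ we have, for all $g$ and all $k\le\bar k$,
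$$|g|_N\lesssim\|g\|,\qquad|D^k|_N\lesssim\Lambda,\qquad\big|\langle g,D^k\rangle_N-\langle g,e^k\rangle\big|\lesssim\varepsilon\Lambda\|g\|.\tag{8}$$
Here $e^k(x_h)=\mathbb E[D_h^k\mid x_h]$ is computed on a fresh episode with the fitted functions held fixed. Since $2H\eta\le\frac12$, (7) and (8) give $U\lesssim\Lambda$.

**Step 4: each regression succeeds.** By (6), $e^k=R+Pv-f^k$, where $v(s_{h+1})$ is the conditional mean of the maximum in (6). As in (2), $\|v\|\lesssim\Lambda$. Take $w$ from Assumption 2.3 and put $g=(w-\theta^k)\cdot\phi$. Then $\|g-e^k\|\lesssim\eta\Lambda$, and (5) gives
$$\langle g,u^k\rangle_N=\tfrac\lambda N(w-\theta^k)\cdot\theta^k\le\tfrac\lambda{4N}|w|^2\lesssim\eta^2\Lambda^2.$$
Combining this with (7) and (8),
$$\|g\|^2=\langle g,e^k\rangle+\langle g,g-e^k\rangle\lesssim\eta^2\Lambda^2+\varepsilon\Lambda\|g\|.$$
So $\|g\|\lesssim\varepsilon\Lambda$, and therefore $\|e^k\|\lesssim\varepsilon\Lambda$ for all $k\le\bar k$.

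**Step 5: from regressions to the limit.** Fix $k$ and $h$. Consider the problem restricted to steps $h,\dots,\min\{H,h+k-1\}$, with $s_h$ drawn from its law under $\beta$. This problem satisfies Assumption 1.

Let $f$ equal $f^{k-i}$ at step $h+i$. Then (6) is exactly (1) for $f$ in the restricted problem, and $e_f=e^{k-i}$ at step $h+i$. By Lemma 4, at step $h$ the function $f^k$ is within $\lesssim L_0\varepsilon\Lambda$, in $L^2$, of the hindsight value of the restricted problem. That value has norm $\lesssim L_0$.

Summing over $h$ and maximizing over $k$ gives $\Lambda\lesssim L_0+L_0\varepsilon\Lambda$. Since $L_0\varepsilon$ is small, $\Lambda\lesssim L_0$. For $k\ge H$, the restricted problem runs to step $H$, so its hindsight value is $q$. Hence
$$\|f^k-q\|\lesssim L_0^2\varepsilon .$$

**Step 6: fresh episodes.** On the events used above, the average over the test episodes of $\sum_h\max_b|Q^k-f^k|(s_h,b)$ is at most $\sqrt H\,\eta U\lesssim L_0\varepsilon$. These events fail with probability at most $2\delta$, and the truncated error is always at most $H$. The test episodes are independent of $Q^k$ and $f^k$. Taking expectations, and using (3) for $f^k-q$, proves the bound with $L\lesssim L_0^2$.

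For a fixed point, run the same proof with all $Q^k$ equal to it, omitting the maximum in (6) only at $h=H$. Then $D^k=D^f$ for its simple part $f$, and Lemma 4 applies directly in Step 5. ∎

## C Proof of Lemma 1

Let $G$ be the matrix of the values $s_i\cdot s_j/d$ for $n=2N$ independent uniform points. Put $E=G\circ G-\mathbf 1\mathbf 1^\top/d-I$, where $\circ$ is the entrywise product.

We use Theorem 5.62 of Vershynin (2012). If $y_1,\dots,y_n$ are independent isotropic vectors in $\mathbb R^p$ of norm $\sqrt p$, with $p\ge n$, and $W_{ij}=y_i\cdot y_j/p$, then
$$\mathbb E\|W-I\|=O\bigg(\Big(\log n\ \,\mathbb E\max_i\sum_{j\ne i}W_{ij}^2\Big)^{1/2}\bigg).$$
Apply it to the vectors of the $\binom d2$ pairwise products of coordinates. Then $W_{ij}=(dG_{ij}^2-1)/(d-1)$ and $E=(1-\frac1d)(W-I)-I/d$. Hoeffding's inequality gives $\mathbb E\max_{i\ne j}G_{ij}^4=O(\log^2n/d^2)$. So
$$\mathbb E\|E\|=O\big(\sqrt{n\log^3n}\,/d\big)=o(1).$$
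The standard bound for matrices of independent signs gives $\mathbb E\|G\|=O(1+n/d)=o(d)$.

Let $F(t)=\sum_jc_jt^j$ have nonnegative summable coefficients. Put $\tilde F(t)=F(t)-c_0-c_2/d-c_1t$ and $\lambda_F=\sum_{j\ge2}c_j$. For $j\ge2$,
$$G^{\circ j}=I+E\circ G^{\circ(j-2)}+G^{\circ(j-2)}/d.$$
An entrywise product with a correlation matrix does not increase the operator norm. For $j=2$, the last term is removed in $\tilde F$. Hence, with $\tilde F$ applied entrywise,
$$\mathbb E\|\tilde F(G)-\lambda_FI\|\le\lambda_F\,\mathbb E\big(\|E\|+\|G\|/d\big)=o(1).\tag{9}$$

The network kernel equals $F_0(t)+\mathbf 1[h=h']F_1(t)$, where
$$F_0(t)=\Theta(t/2),\qquad F_1(t)=\Theta\big(\tfrac{1+t}2\big)-\Theta(t/2).$$
Both have nonnegative summable coefficients. Since $\Theta$ is not affine, the constant and linear coefficients of $F_1$ are positive, and $\lambda:=\lambda_{F_0}+\lambda_{F_1}>0$. Define $\phi$ by
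$$\phi(x)\cdot\phi(x')=\mathcal K_\rho(x,x')-\big(\tilde F_0(t)+\mathbf 1[h=h']\tilde F_1(t)\big)C_\rho(a,b).$$
The right side is a positive semidefinite kernel of rank $m\le HK(d+1)$.

*Flat tail.* The blocks with $h=h'$ are handled by (9). For $h\ne h'$, let $M_{ij}=\tilde F_0(s_h^i\cdot s_{h'}^j/d)$, where $i$ and $j$ index episodes.

The off-diagonal part of $M$ is four times the mean, over a uniformly random set $J$, of its restriction to $J\times J^c$. Each restriction is an off-diagonal block of a matrix as in (9), because it uses only one state from each episode. So this part has expected norm $o(1)$.

For the diagonal of $M$, the pair $(s_h^i,s_{h'}^i)$ has density at most $\Gamma$ with respect to two independent uniform points. Hoeffding's inequality gives $\max_i|s_h^i\cdot s_{h'}^i|/d\to0$ in probability, and $|\tilde F_0(t)|\le\lambda_{F_0}(t^2+1/d)$. Markov's inequality now gives Assumption 2.1, with $\eta,\delta\to0$ slowly enough that $\log(1/\delta)=o(N)$.

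*Sub-Gaussian features.* Every $w\cdot\phi$ is affine in $s$ for each step and action. By Hoeffding's inequality, $\kappa=O(\tau^{-1/2})$.

*Completeness.* The function $g=R+Pv$ is affine in $s$ for each step and action, and $\|g\|\le\sqrt H+\|v\|$. Since $C_\rho\succeq(1-\rho)I$, the kernel of $\phi$ dominates a positive constant times $(1+t)\mathbf 1[h=h',a=b]$. So $g=w\cdot\phi$ for some $w$ with $|w|^2=O(d\|g\|^2/\tau)$. As $d/N\to0$, Assumption 2.3 holds with $\eta\to0$. ∎

## D Regret of benign models

**Proof of Theorem 2.** The regret is at most 1, so assume $A\le\frac12$. Put $\sigma^2=\sup_{h,x_h}\mathbb E[D_h^2\mid x_h]$ and $M=1+A\sigma/2$. Write $q_h=q(x_h)$ and $v_h=\mathbb E[Z_h\mid s_h]$, with $v_{H+1}=0$.

Since $D_h$ is centered, Lemma 2 gives $B\le(1-\rho)\sigma/2$. By backward induction, $0\le q_1\le M$, and $0\le q_h\le v_h\le M$ for $h\ge2$.

We first bound $\sigma$. The two terms of
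$$D_h=(r_h+v_{h+1}-q_h)+(Z_{h+1}-v_{h+1})$$
are orthogonal given $x_h$. Since $|Z_{h+1}-\max_bq(s_{h+1},b)|\le|D_{h+1}|$, the second term has conditional second moment at most that of $D_{h+1}$.

Condition all expectations on $x_h$, and put $\bar r=\mathbb E\sum_{j\ge h}r_j\le1$. Iterating gives
$$\mathbb ED_h^2\le\sum_{j\ge h}\mathbb E\big[(r_j+v_{j+1})^2-q_j^2\big]\le(1+2M)\bar r+2M\sum_{j>h}\mathbb E[v_j-q_j]-q_h^2 .$$
Telescoping $q_j=\mathbb E[r_j+v_{j+1}\mid x_j]$ shows that the last sum equals $q_h-\bar r$. So
$$\mathbb ED_h^2\le\bar r+2Mq_h-q_h^2\le1+M^2.$$
Thus $\sigma\le1+M\le2+\sigma/4$. This gives $\sigma\le\frac83$ and $M\le2$.

Now let $\mathrm{gap}(s,a)=\max_bq(s,b)-q(s,a)$. Telescoping the equation of Lemma 2 along any policy $\pi$,
$$V(\pi^*)\le\mathbb E\max_bq(s_1,b)=V(\pi)+\sum_h\mathbb E^\pi\mathrm{gap}(x_h)+\sum_{h\ge2}\mathbb E^\pi B(s_h).$$
The last sum is at most $A\sigma/2\le2A$. For $\pi=\pi^k$, the gap at $s$ is at most $2\min\{1,\max_b|Q^k-q|(s,b)\}$. The law of $s_h$ under $\pi^k$ has density at most $\Gamma$ with respect to its law under $\beta$. Theorem 1 therefore bounds the expected sum of gaps by $2\Gamma L\varepsilon$. ∎

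**Proof of Theorem 3.** Let $q_+=q_\rho(s_1,+1)$ in the lottery problem, and choose $v\in(p,q_+)$. By Lemma 1 and Theorem 1, $Q^k(s_1,+1)\to q_+$ and $Q^k(s_1,-1)\to v$ in probability. The greedy policy takes the lottery with probability tending to one, so the expected regret tends to $v-p$.

By Lemma 3(a),
$$q_+-p\ge(1-p)(1-e^{-pA}).$$
For $p=\frac12$, this strictly exceeds $\frac16\min\{1,A\}$. For $A>1$ and $p=(\log A)/A$, it strictly exceeds $1-(1+\log A)/A$. In each case take $v$ close enough to $q_+$. ∎

## E Proof of Theorem 4

**Part (a).** Condition on the logged states and actions. The labels $(r_i)$ and $(\sigma_{a_i}r_i)$ have the same law. By sign symmetry, the law of $\hat Q(s_i,\cdot)\in\mathbb R^K$ is invariant under sign changes of its coordinates. So the event $E_i$ that all $K$ coordinates are negative has probability at most $2^{-K}$.

The maximum is always at least $\hat Q(s_i,a_i)$, and outside $E_i$ it is also at least zero. Hence
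$$\max_b\hat Q(s_i,b)\ge r_i^+-\mathbf 1[E_i]-|\hat Q(s_i,a_i)-r_i|.$$
The average of $r_i^+$ tends to $\frac12$ in probability. By Markov's inequality, the average of $\mathbf 1[E_i]$ is below $\frac13$ with probability at least $1-3\cdot2^{-K}$. So with the stated probability, every initial action has been logged and
$$T\ge\tfrac12-\tfrac13-\tfrac1{50}-o(1)>\tfrac18.$$
The greedy policy then takes action 1, whose true value is zero.

**Part (b).** Let action $b$ pay Bernoulli$(\mu_b)$ at the second step, and put $\mu^*=\max\{\mu_1,\mu_2\}$. Condition on both initial actions being logged, an event of probability $1-2^{1-N}$.

If $a_i=1$, then $\hat Q(s_i,\cdot)=(r_i,\hat Q(s_i,2))$. Given the states and actions, the second entry is independent of $r_i$ and its law does not involve $\mu_1$. So the mean of this sample's target is affine in $\mu_1$ for fixed $\mu_2$. The case $a_i=2$ is symmetric. Thus $\mathbb ET$ is a function affine in $\mu_1$ plus a function affine in $\mu_2$.

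Sum over the grid $\{0,\frac12,1\}^2$ with weights $w_iw_j$, where $w=(1,-2,1)$. This sends $\mathbb ET$ to 0 and $\mu^*$ to $-1$. The weights have total absolute value 16, so $|\mathbb ET-\mu^*|\ge\frac1{16}$ at some grid point. Fix that point.

The law of $T$ does not depend on $v$. Whenever $v$ lies strictly between $T$ and $\mu^*$, the greedy policy takes the wrong initial action and has regret at least $|v-\mu^*|$. Averaged over $v$ uniform on $[0,1]$, the regret is therefore at least
$$\tfrac12\,\mathbb E(T-\mu^*)^2\ge\tfrac1{512}.$$
Some $v$ attains at least this average. Removing the conditioning gives the claim. ∎
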